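# Estimation of the baseline function in the Cox model without sparsity: the threshold $p=o(n^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many covariates a Cox model without sparsity can have before its baseline function ceases to be estimable. Suppose that censoring is independent of the covariates, and that the covariates have known mean and covariance, their law being otherwise unknown. We prove that the cumulative baseline function can be estimated uniformly consistently from $n$ individuals if and only if $p=o(n^2)$. This is far beyond the range where the regression parameter can be estimated. The proof eliminates that parameter exactly, and shows by a monotonicity inequality that the resulting equation has a unique solution. With bounded hazard ratios and long follow-up, the minimax rate is $\sqrt{n+p}/n$ up to logarithms, and a kernel estimator keeps its usual rate for dimensions polynomially larger than $n$. If censoring may depend on the covariates, consistency is already impossible for $p\ge n^{1+c}$.

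*Keywords:* Cox model; Baseline hazard; High-dimensional covariates; Dense regression; Kernel estimation; Minimax bounds; U-statistics.

## 1 Introduction

In the model of Cox (1972), a survival time $T$ with covariates $Z\in\mathbb R^p$ has hazard function
$$\lambda_0(t,Z)=\alpha_0(t)\exp(\beta_0^TZ).\tag{1}$$
The partial likelihood removes $\alpha_0$ from the estimation of $\beta_0$. Standard methods offer nothing comparable in the other direction. The Breslow estimator of $A_0(t)=\int_0^t\alpha_0$, and the kernel estimators built on it after Ramlau-Hansen (1983), start from an estimate of $\beta_0$.

Guilloux, Lemler and Taupin (2015a,b) asked what this costs when $p$ is large. They plug in a Lasso estimator and obtain oracle inequalities whose remainder grows with $\log p$ and with the number of nonzero coefficients. The later results of Fang, Ning and Liu (2017) and Fujimori (2017) on $A_0$ also rely on sparsity and on a consistent estimate of $\beta_0$.

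Without sparsity, this route closes once $p$ is comparable to $n$. The unexplained part of the risk score then acts as a frailty and distorts the shape of the estimated baseline. Massa and Coolen (2024) describe the penalized fit in this regime, for Gaussian covariates, by the replica method.

In linear regression, the noise variance remains estimable for $p=o(n^2)$ if the covariance of the design is known (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). The closest nonlinear results known to us use a Gaussian or asymptotically Gaussian index $\beta_0^TZ$. Kong and Valiant (2018) estimate the signal strength in logistic regression. For $p$ proportional to $n$, Chen, Liu and Mukherjee (2024) treat generalized linear models, and Sawaya, Uematsu and Imaizumi (2024) estimate an unknown link. In these settings the law of the index is described by finitely many parameters. In our problem, both this law and the baseline are unknown functions.

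We show that the threshold $p=o(n^2)$ nevertheless holds for the whole function $A_0$, with censored data and a fixed study period. We assume no sparsity, no smoothness of $\alpha_0$, and no independence between covariates. Our statistic is the off-diagonal quadratic statistic of the linear theory, applied to functions of the ranks of the survival times. The main new step is Proposition 3.2, which implies that its expectation determines the baseline.

Section 2 gives the framework and Section 3 the procedure. Upper and lower bounds are stated in Section 4, and Section 5 applies them to kernel estimation. Section 6 contains all the proofs.

## 2 Notations and preliminaries

### 2.1 Framework with right-censored data

Let $(Z_i,T_i,C_i)$, $i=1,\dots,n$, be independent, where $T_i$ given $Z_i$ follows (1). The study ends at $\tau\in(0,\infty]$. We observe $Z_i$, $O_i=T_i\wedge C_i\wedge\tau$ and $\Delta_i=1_{\{T_i\le C_i\wedge\tau\}}$. Put $Y_i(t)=1_{\{O_i\ge t\}}$ and $N_i(t)=\Delta_i1_{\{O_i\le t\}}$. We take $A_0$ finite on $[0,\infty)$ with $A_0(\infty)=\infty$; the latter is no restriction if $\tau<\infty$. Fix $c_0\in(0,1/2]$ and $M\ge1$.

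**Assumption 2.1.** The $C_i\in(0,\infty]$ are identically distributed and independent of the $(Z_i,T_i)$. The unknown function $\pi(t)=\mathbb P(C_i>t)$ is continuous.

**Assumption 2.2.** One of the following holds.

**(R)** The $Z_i$ are identically distributed, with known mean and known invertible covariance $\Sigma$. We center them and set
$$w_i=\frac1n,\qquad q_{ij}=\frac n{n-1}\,(1+Z_i^T\Sigma^{-1}Z_j),\qquad \varepsilon_n=\frac{\sqrt{n+p}}n .$$

**(F)** The $Z_i$ are deterministic. The orthogonal projector $H$ onto the span of the constant vector and the columns of the design satisfies $H_{ii}\le1-c_0$. We set
$$w_i=\frac{1-H_{ii}}{n-\operatorname{tr}H},\qquad q_{ij}=\frac{n^2H_{ij}}{n-\operatorname{tr}H},\qquad\varepsilon_n=\frac1{\sqrt n},$$
and center the covariates so that $\sum_iw_iZ_i=0$.

In both cases $\sum_iw_i=1$ and $c_0\le nw_i\le1/c_0$. Centering makes $\alpha_0$ the hazard at the mean covariate and does not change its shape. Conditions like (F) are used for linear models with many covariates (Kline, Saggio and Sølvsten, 2020). They allow $p$ to be any fixed fraction of $n$ below one.

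**Assumption 2.3.**

(i) $\sum_iw_i\mathbb E(\beta_0^TZ_i)^4\le M^4$.

(ii) Almost surely $|\beta_0^TZ_i|\le M$ and, in case (R), $Z_i^T\Sigma^{-1}Z_i\le Mp$.

Part (ii) implies (i) and is used only for rates.

### 2.2 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb L=\mathbb L^2((0,\infty),e^{-x}dx)$, and $\|\cdot\|_2$ for the Lebesgue $\mathbb L^2$-norm. Euler's constant is $\gamma$. The Laguerre polynomials $L_k$, $k\geq 0$, form an orthonormal basis of $\mathbb L$. They satisfy $|L_k(x)|\le e^{x/2}$ and $L_k'=-\sum_{l<k}L_l$ (Szegő, 1975).

The letters $c,C$ denote positive constants that do not depend on $n$ or $p$. Asymptotic statements hold along every sequence of models satisfying the assumptions, and are therefore uniform.

## 3 Estimation procedure

### 3.1 Elimination of $\beta_0$

Let $\theta_i=e^{\beta_0^TZ_i}$ and let $G_0=\sum_iw_i\,\mathrm{Law}(\theta_i)$ be the distribution of the relative risks. Define the marginal cumulative hazard and the transformed times by
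$$\Lambda(t)=-\log\sum_iw_i\mathbb P(T_i>t),\qquad X_i=\Lambda(T_i).$$
Let $\mathcal G$ be the set of laws $G$ on $(0,\infty)$ with $\int\log\theta\,dG=0$ and $\int\log^4\theta\,dG\le M^4$. Let $\mathcal G_\infty$ consist of those supported by $[1/m,m]$, where $m=e^M$. For $G\in\mathcal G$, define the increasing bijection $a_G$ of $[0,\infty)$ by
$$\int e^{-\theta a_G(x)}G(d\theta)=e^{-x}.$$
Then
$$A_0=a_{G_0}\circ\Lambda .\tag{2}$$
Since $\Lambda$ can be estimated without regression, it remains to find $G_0$.

To each $G$ we attach a pair $(\theta,X)$, where $\theta\sim G$ and $\theta a_G(X)$ is standard exponential and independent of $\theta$. Then $X$ is standard exponential. For $G=G_0$, the pair has law $\sum_iw_i\,\mathrm{Law}(\theta_i,X_i)$. Set
$$\psi_G=\gamma+\log a_G,\qquad \varphi_G(x)=\mathbb E_G[\log\theta\mid X=x]=\frac{\int\theta\log\theta\,e^{-\theta a_G(x)}dG}{\int\theta e^{-\theta a_G(x)}dG}.$$
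We have
$$\psi_G(X)=\xi-\log\theta,\tag{3}$$
where $\xi=\gamma+\log(\theta a_G(X))$ is centered and independent of $\theta$. In particular $\langle\psi_G,1\rangle=0$.

The covariates enter only through the symmetric bilinear form
$$Q(g,f)=\frac1{n^2}\sum_{i\ne j}\mathbb E[q_{ij}\,g(X_i)f(X_j)].$$
In case (R), its nonconstant part is built from the inverse regression curve $\mathbb E[Z\mid T]$ of Li (1991).

**Proposition 3.1.** *For all $f,g\in\mathbb L$, we have $|Q(g,f)|\le C\|g\|\|f\|$ and*
$$Q(g,g)\le\|g\|^2,\qquad Q(g,\psi_{G_0})+\langle g,\varphi_{G_0}\rangle=0 .\tag{4}$$

The equation in (4) does not involve $\beta_0$, but it is nonlinear in $G_0$. The next result controls its solutions.

**Proposition 3.2.** *Let $G,\tilde G\in\mathcal G$ and $\delta=\psi_G-\psi_{\tilde G}$, and put*
$$J(G,\tilde G)=-\|\delta\|^2-\langle\delta,\varphi_G-\varphi_{\tilde G}\rangle .$$
*Then $J(G,\tilde G)>0$ unless $G=\tilde G$. If $G,\tilde G\in\mathcal G_\infty$, then $J(G,\tilde G)\ge c\|\delta\|^2$.*

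If $G$ and $\tilde G$ both satisfy (4) with the same form $Q$, then $J(G,\tilde G)=Q(\delta,\delta)-\|\delta\|^2\le0$. Hence $Q$ determines $G_0$, whatever the design.

### 3.2 Estimation of $A_0$ and $\alpha_0$

#### 3.2.1 Estimators of $\Lambda$ and $Q$

Let $\hat\pi$ be the Kaplan–Meier estimator of $\pi$, in which the end of the study is not counted as a censoring event. With $\bar Y=\sum_iw_iY_i$, set
$$\hat\Lambda(t)=\sup_{s\le t}\log\frac{\hat\pi(s)}{\bar Y(s)},$$
the supremum being over times where both terms are positive. Using inverse censoring weights, as in Koul, Susarla and Van Ryzin (1981), define
$$\hat g_i=\frac{\Delta_i\,g(\hat\Lambda(O_i))}{\hat\pi(O_i)},\qquad\hat Q(g,f)=\frac1{n^2}\sum_{i\ne j}q_{ij}\,\hat g_i\hat f_j ,$$
with $\hat g_i=0$ if $\Delta_i=0$.

#### 3.2.2 Estimators of $G_0$

*Fixed study period.* Let $g_k(x)=(c_0/2-x)_+^k$ for $k\ge1$, and
$$d(Q,\tilde Q)=\sum_{k,l\ge1}2^{-k-l}|Q(g_k,g_l)-\tilde Q(g_k,g_l)|.$$
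Let $\mathcal P$ be the set of all pairs $(G_0,Q)$ produced, for any $n$ and $p$, by models satisfying Assumptions 2.2 and 2.3(i). Choose $(\hat G_1,\tilde Q)\in\mathcal P$ minimizing $d(\hat Q,\tilde Q)$ to within $1/n$.

*Long follow-up.* Given a truncation level $b$, put
$$\rho=e^{-b/2},\qquad\chi(x)=1\wedge(b-x)_+,\qquad f^{[b]}(x)=\chi(x)f(x\vee\rho).$$
Choose $\hat G_2\in\mathcal G_\infty$ minimizing, to within $1/n$,
$$\mathcal C(G)=\sum_{k\ge1}k^{-3}|\hat\Phi(G;L_k)|,\qquad\text{where}\quad\hat\Phi(G;g)=\hat Q(\chi g,\psi_G^{[b]})+\langle g,\varphi_G\rangle .$$
Both choices can be made measurably by searching a countable dense set.

#### 3.2.3 Cumulative and kernel estimators

With $\hat G=\hat G_1$ or $\hat G_2$, formula (2) suggests $\hat A=a_{\hat G}\circ\hat\Lambda$. Differentiating the definition of $a_{G_0}$ shows that the population Breslow denominator is
$$S(t):=\sum_iw_i\mathbb E[\theta_iY_i(t)]=\frac{e^{-\Lambda(t)}\pi(t)}{a_{G_0}'(\Lambda(t))}.$$
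We estimate it by $\hat S=\bar Y/a'_{\hat G}(\hat\Lambda)$. For a kernel $K\in\mathbb L^1\cap\mathbb L^2(\mathbb R)$, $K_h=K(\cdot/h)/h$ and $t_0\le\tau$, define
$$\hat\alpha_h(t)=\sum_iw_i\int_0^{t_0}\frac{K_h(t-u)}{\hat S(u)}\,dN_i(u).$$
Following Guilloux, Lemler and Taupin (2015a), we compare it with the pseudo-estimator $\bar\alpha_h$ in which $\hat S$ is replaced by $S$.

## 4 Upper and lower bounds

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 2.3(i) hold, with $c_0\le\Lambda(\tau)\le1/c_0$ and $\pi(\tau)\ge c_0$. In case (R), let $p=o(n^2)$. Then, with $\hat G=\hat G_1$,*
$$\sup_{t\le\tau}|\hat A(t)-A_0(t)|\to0\quad\text{in probability}.$$
*Moreover, the distance from $\hat G_1$ to $G_0$, in any metric for weak convergence, tends to zero in probability.*

The theorem covers Gaussian, discrete and nonlinearly dependent covariates, as well as unbounded hazard ratios. Only a small fixed fraction of the individuals need fail during the study.

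**Theorem 4.2.** *Let Assumptions 2.1, 2.2 and 2.3(ii) hold, and let $\Lambda(t_0)\le1/c_0$. Let $b=b_n\to\infty$, and suppose that some $t_*\le\tau$ satisfies*
$$\Lambda(t_*)=b+1,\qquad b^{22}e^{b/2}\varepsilon_n\le\pi(t_*)^2.\tag{5}$$
*Then, with $\hat G=\hat G_2$,*
$$\|\psi_{\hat G}-\psi_{G_0}\|+\sup_{t\le t_0}|\hat A(t)-A_0(t)|+\sup_{t\le t_0}\Big|\frac{\hat S(t)}{S(t)}-1\Big|=O_{\mathbb P}(b^{19}e^{-b/2}).$$

Say that *follow-up is long* if some $t\le\tau$ has $\Lambda(t)\ge\log n$ and $\pi(t)\ge c_0$. This allows any fixed fraction below one of the individuals to be lost. In that case, if $\varepsilon_n\log^{42}n\to0$, the choice $e^{-b/2}=\varepsilon_n\log^{23}n$ satisfies (5) for large $n$ and gives the rate
$$r_n=\varepsilon_n\log^{42}n .\tag{6}$$
We have not optimized the logarithms. If instead $\tau=\infty$ and $\pi\ge c\,e^{-\kappa\Lambda}$, the theorem gives $\varepsilon_n^{1/(1+4\kappa)}$ up to logarithms.

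The lower bounds concern the shape parameter $R_0=A_0(1/2)/A_0(1)$, so they do not depend on the centering convention.

**Theorem 4.3.** *Let $Z$ be uniform on the $2p$ points $\pm\sqrt p\,e_j$, where $(e_j)$ is the canonical basis, and let the data be uncensored. For every estimator $\hat R$,*
$$\sup\mathbb P\big(|\hat R-R_0|\ge c\min(1,\sqrt p/n)\big)\ge1/4 .$$
*The supremum is over models with $|\beta_0^TZ|\le1$ and with $\alpha_0$ in any fixed Hölder ball on $[0,1]$ centered at the constant $1$. The same bound holds for $A_0$ in the supremum norm on $[0,1]$, and for $\alpha_0$ in $\mathbb L^2(I)$, for any fixed nondegenerate interval $I\subset[0,1]$.*

Theorems 4.1 and 4.3 show that, in case (R), **uniformly consistent estimation is possible if and only if $p=o(n^2)$**. The lower bound $n^{-1/2}$ for $A_0$ already holds for exponential data without covariates. Thus the rate (6) is minimax up to logarithms.

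The sparse theory allows censoring to depend on the covariates. The next result shows that Assumption 2.1 cannot be weakened in this way here.

**Theorem 4.4.** *Let $\tau=1$ and $p\ge n^{1+\kappa}$ for a fixed $\kappa>0$. There is a known law of $Z$, with mean zero, identity covariance and $Z^TZ=p$, for which the following holds. Over the models in which $|\beta_0^TZ|\le1$ and $C_i$ is independent of $T_i$ given $Z_i$, with conditional hazard at most $5$,*
$$\liminf_{n\to\infty}\ \inf_{\hat R}\ \sup\ \mathbb P(|\hat R-R_0|\ge c)\ge1/2$$
*for some $c=c(\kappa)>0$.*

We do not determine the optimal rate for a fixed study period. We also make no claim about the computational cost of the two minimizations.

## 5 Applications

### 5.1 Kernel estimation at the usual rate

**Corollary 5.1.** *In the setting of (6), suppose that $t_0$ is fixed and $\alpha_0\le C$ on $[0,t_0]$. Let $\mathcal H_n$ be a grid with $\sum_{h\in\mathcal H_n}(nh)^{-1}\le C$, such as the dyadic grid of $[1/n,1]$. Then*
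$$\max_{h\in\mathcal H_n}\|\hat\alpha_h-\bar\alpha_h\|_2=O_{\mathbb P}(r_n).$$

The bound therefore holds at any data-driven bandwidth in the grid.

Suppose now that $t_0=1$, that $\alpha_0$ is $s$-Hölder, and that $K$ is compactly supported and of order at least $s$. The pseudo-estimator has bias $O(h^s)$ on a compact interval $I\subset(0,1)$ and integrated variance $O(1/(nh))$. For $h\asymp n^{-1/(2s+1)}$ we obtain
$$\|\hat\alpha_h-\alpha_0\|_{\mathbb L^2(I)}=O_{\mathbb P}\big(n^{-s/(2s+1)}+r_n\big).$$
In case (R), the usual rate is thus kept for $p\le n^{(2s+2)/(2s+1)}/\log^{84}n$. By Theorem 4.3, no estimator keeps it when $p\gg n^{(2s+2)/(2s+1)}$. For $s=2$, the critical dimension is $n^{6/5}$. In case (F), the usual rate always holds.

### 5.2 Dispersion of the risks

The variance of the risk score is $\int\log^2\theta\,dG_0$. This functional is continuous on $\mathcal G$, so Theorem 4.1 estimates it consistently. By (3), it equals $\|\psi_{G_0}\|^2-\operatorname{Var}\xi$, so under long follow-up Theorem 4.2 gives the rate $r_n$.

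## 6 Proofs

We first state three lemmas and deduce the upper bounds from them. We then prove the propositions, the lemmas and the lower bounds. We abbreviate $a_{G_0},\psi_{G_0},\varphi_{G_0}$ to $a_0,\psi_0,\varphi_0$.

### 6.1 Intermediate lemmas

For random variables $u=(u_1,\dots,u_n)$, let $\|u\|_n^2=n^{-1}\sum_i\mathbb E|u_i|^2$. For a function $g$, put
$$\bar g_i=\mathbb E[g(X_i)\mid Z_i],\qquad(\Pi g)_i=\frac1n\sum_{j\ne i}\mathbb E[q_{ij}\bar g_j\mid Z_i].$$
In case (R), $\Pi g$ is the orthogonal projection of $\bar g$ onto the affine functions of $Z$. In case (F), $\Pi g=n(n-\operatorname{tr}H)^{-1}(H-\operatorname{diag}H)\bar g$. Since $Q(g,f)=n^{-1}\sum_i\mathbb E[\bar g_i(\Pi f)_i]$, in both cases
$$\|\Pi g\|_n\le C\|\bar g\|_n,\qquad \|\bar g\|_n\le C\|g\|,\qquad|Q(g,f)|\le C\|\bar g\|_n\|\bar f\|_n .\tag{7}$$

For $G\in\mathcal G_\infty$, the formula $a_G'(x)=1/\mathbb E_G[\theta\mid X>x]$ gives
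$$m^{-1}\le a_G'\le m,\qquad|\psi_G(x)-\log x|\le C,\qquad m^{-2}\le x\psi_G'(x)\le m^2 .\tag{8}$$
Also $|\varphi_G|\le M$, and the density of $X$ given $\theta$ is at most $m^2$.

In the first two lemmas, $t_*\le\tau$ is finite, $b'=\Lambda(t_*)$, $B=1+b'$ and $\pi_*=\pi(t_*)>0$. For $\lambda\ge1$, we set $\eta=\lambda/(\pi_*\sqrt n)$.

**Lemma 6.1.** *Suppose that $4\eta e^{b'/2}\le1$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le CB/\lambda^2$ on which, for all $t\le t_*$,*
$$\Big|\frac{\bar Y(t)}{e^{-\Lambda(t)}\pi(t)}-1\Big|\vee\Big|\frac{\hat\pi(t)}{\pi(t)}-1\Big|\le\eta e^{\Lambda(t)/2},\qquad|\hat\Lambda(t)-\Lambda(t)|\le3\eta e^{\Lambda(t)/2}.$$

**Lemma 6.2.** *Let $b>0$ satisfy $4\eta e^{b'/2}\le b'-b\le1$. Suppose that either $b'\le1$ or Assumption 2.3(ii) holds. Let $f,g$ be Lipschitz functions vanishing on $[b,\infty)$, with $|g|+|g'|\le e^{x/2}$. Put $v(x)=e^x1_{\{x\le b'\}}$ and*
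$$u(x)=e^{x/2}1_{\{x\le b'\}}\operatorname*{ess\,sup}_{y\ge0,\ |y-x|\le3\eta e^{x/2}}\big(|f(y)|+|f'(y)|\big).$$
*Suppose that a number $V$ satisfies*
$$\max_j\mathbb E[f(X_j)^2\mid Z_j]\le V^2\ \text{a.s.},\qquad\|v(X)^{1/2}\,\Pi f\|_n\le V,\qquad\|\bar u\|_n\le V.\tag{9}$$
*Then*
$$\mathbb E\big[|\hat Q(g,f)-Q(g,f)|1_\Omega\big]\le C\lambda^2BV\varepsilon_n/\pi_*^2 .$$

**Lemma 6.3.** *Let $G,\tilde G\in\mathcal G_\infty$, $\delta=\psi_G-\psi_{\tilde G}$ and $\|\delta\|_*=\sup_{k\ge1}k^3|\langle\delta,L_k\rangle|$. Then $|\delta|+|\delta'|+|a_G''|\le C$. Moreover, for all $b\ge6$ and $x\ge0$,*
$$\|\delta\|_*\le Cb^9(\|\delta\|+e^{-b/2}),\qquad|\delta(x)|+|\delta'(x)|\le Ce^{x/2}\|\delta\|_* .$$

### 6.2 Proof of Theorem 4.1

**Step 1: estimation of $Q$ on a short interval.** Apply Lemma 6.2 with $b=c_0/2$, $b'=c_0$, $\lambda=\varepsilon_n^{-1/4}$, $g=g_k/2$ and $f=g_l$. Here $\eta\to0$. Since $|g_l|+|g_l'|\le2$, condition (9) holds with $V=C$. Therefore $\mathbb P(\Omega^c)\to0$ and $\mathbb E[d(\hat Q,Q)1_\Omega]\le C\varepsilon_n^{1/2}$. It follows that
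$$d(\tilde Q,Q)\le2d(\hat Q,Q)+1/n\to0\quad\text{in probability}.$$

**Step 2: continuity.** The fourth-moment bound makes $\mathcal G$ weakly compact. Let $G_\nu\to G$ in $\mathcal G$. The Laplace transforms converge, so $a_{G_\nu}\to a_G$ pointwise. By monotonicity, the convergence is uniform on compact subsets of $[0,\infty)$.

The formulas for $\psi$ and $\varphi$ then give $\psi_{G_\nu}\to\psi_G$ and $\varphi_{G_\nu}\to\varphi_G$ pointwise on $(0,\infty)$. These functions have bounded fourth moments, by (3) and Jensen's inequality. Hence both convergences hold in $\mathbb L$.

**Step 3: analytic continuation.** Let $(G_\nu,Q_\nu)$ and $(\tilde G_\nu,\tilde Q_\nu)$ be sequences in $\mathcal P$ with $d(Q_\nu,\tilde Q_\nu)\to0$, $G_\nu\to G$ and $\tilde G_\nu\to\tilde G$. We claim that $G=\tilde G$.

The forms are uniformly bounded. Along a subsequence, they converge at every pair of functions, to bounded forms $Q_\infty$ and $\tilde Q_\infty$. By Step 2, the pairs $(G,Q_\infty)$ and $(\tilde G,\tilde Q_\infty)$ satisfy (4).

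In the model producing $(G_\nu,Q_\nu)$, set
$$F_\nu(z,z')=\frac1{n^2}\sum_{i\ne j}\mathbb E\big[q_{ij}(1-e^{-z\theta_i})(1-e^{-z'\theta_j})\big].$$
This function is holomorphic for $\operatorname{Re}z,\operatorname{Re}z'>0$. It is bounded there by $C$, by the operator bound used in (7). Moreover,
$$Q_\nu(1_{[0,x]},1_{[0,y]})=F_\nu\big(a_{G_\nu}(x),a_{G_\nu}(y)\big).$$
By Montel's theorem, $Q_\infty(1_{[0,x]},1_{[0,y]})=F(a_G(x),a_G(y))$ for a holomorphic $F$. Since $a_G$ is real analytic on $(0,\infty)$, this is a real analytic function on $(0,\infty)^2$. The same is true for $\tilde Q_\infty$.

The $g_k$ span a dense subspace of $\mathbb L^2(0,c_0/2)$. The two analytic functions therefore agree on $(0,c_0/2)^2$, and so everywhere. Thus $Q_\infty=\tilde Q_\infty$, and the remark after Proposition 3.2 gives $G=\tilde G$.

**Step 4: conclusion.** By compactness and Step 3, the weak distance between the first components of two elements of $\mathcal P$ tends to zero uniformly with the $d$-distance between their second components. Step 1 now gives the assertion on $\hat G_1$.

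On any compact interval, $G\mapsto a_G$ is uniformly continuous for the supremum norm, and its image is equicontinuous. Lemma 6.1 with $t_*=\tau$ shows that $\hat\Lambda$ is uniformly consistent on $[0,\tau]$. The result follows from (2). ∎

### 6.3 Proofs of Theorem 4.2 and Corollary 5.1

Take $b'=b+1$ and $\lambda=b$. By (5), $\eta\le b^{-21}\rho$. Lemmas 6.1 and 6.2 thus apply for large $n$, and $\mathbb P(\Omega^c)\le C/b$. For $k\geq1$, both $\chi L_k$ and $L_k^{[b]}$ satisfy $|g|+|g'|\le Cke^{x/2}$.

**Step 1: the criterion at $G_0$.** The function $e_0=\psi_0-\psi_0^{[b]}$ is supported by $(0,\rho)\cup(b-1,\infty)$. On the first interval, $|e_0(x)|\le m^2\log(\rho/x)$. As the conditional density of $X_i$ is bounded, this part has conditional mean $O(\rho)$. The second part has norm $O(b\rho)$ by (8). Hence
$$\|\bar e_0\|_n\le Cb\rho .\tag{10}$$
By (4),
$$Q(\chi L_k,\psi_0^{[b]})+\langle L_k,\varphi_0\rangle=-Q(\chi L_k,e_0)+\langle L_k,(1-\chi)\varphi_0\rangle .$$
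By (7) and (10), this is $O(b\rho)$ uniformly in $k$.

We now check (9) for $f=\psi_0^{[b]}$.

- We have $|f|\le|\psi_0|+C$. By (3), the conditional second moment of $f(X_j)$ is bounded.
- The array $\Pi\psi_0$ is bounded, by (13) below. With (10), this gives $\|v(X)^{1/2}\Pi f\|_n\le C\sqrt b+Ce^{b/2}b\rho\le Cb$.
- For $x\le b'$ and large $n$, we have $3\eta e^{x/2}\le(x\vee\rho)/2$. Hence $u(x)\le Ce^{x/2}\{b+(x\vee\rho)^{-1}\}1_{\{x\le b'\}}$. The part on $[0,1]$ has conditional mean $O(b)$, and the rest has norm $O(b^{3/2})$.

Thus $V=Cb^{3/2}$ is admissible. Lemma 6.2 and (5) give
$$\mathbb E\big[|(\hat Q-Q)(\chi L_k,\psi_0^{[b]})|1_\Omega\big]\le Ck\rho .$$
Summing against $k^{-3}$, we get
$$\mathcal C(G_0)=O_{\mathbb P}(b\rho).\tag{11}$$

**Step 2: the error on the whole form.** For $f=L_l^{[b]}$, we have $|f|\le Cle^{b/2}$, $\|f\|\le Cl\sqrt b$ and $u\le Clv$. So (9) holds with $V=Cl\sqrt b\,e^{b/2}$. Put
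$$\Xi=\sum_{k,l\ge1}(kl)^{-3}\big|(\hat Q-Q)(\chi L_k,L_l^{[b]})\big| .$$
Lemma 6.2 and (5) give $\mathbb E[\Xi1_\Omega]\le Cb^{7/2-22}$. Therefore
$$b^{18}\,\Xi=o_{\mathbb P}(1).\tag{12}$$

**Step 3: use of monotonicity.** Let $\delta=\psi_{\hat G}-\psi_0$. Its Laguerre series has no constant term and, by Lemma 6.3, converges uniformly on compact sets. By the definitions of $J$ and $\hat G$,
$$J(\hat G,G_0)+\|\delta\|^2-\hat Q(\chi\delta,\delta^{[b]})=\hat\Phi(G_0;\delta)-\hat\Phi(\hat G;\delta)\le\|\delta\|_*\big(2\mathcal C(G_0)+1/n\big).$$
Since $\delta$ and $\delta'$ are bounded, $\chi\delta$ and $\delta^{[b]}$ lie within $C\rho$ of $\delta$ in $\mathbb L$. Proposition 3.1 then yields
$$\hat Q(\chi\delta,\delta^{[b]})\le\|\delta\|^2+C\rho(\|\delta\|+\rho)+\Xi\|\delta\|_*^2 .$$
Combining these two displays with Proposition 3.2, Lemma 6.3, (11) and (12), we obtain
$$c\|\delta\|^2\le O_{\mathbb P}(b^{10}\rho)\,(\|\delta\|+\rho)+o_{\mathbb P}(1)\,(\|\delta\|+\rho)^2 .$$
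Hence $\|\delta\|=O_{\mathbb P}(b^{10}\rho)$ and $\|\delta\|_*=O_{\mathbb P}(b^{19}\rho)$.

Now $a_{\hat G}=a_0e^\delta$. By Lemma 6.3, both $a_{\hat G}-a_0$ and its derivative are $O_{\mathbb P}(b^{19}\rho)$ uniformly on $[0,1+1/c_0]$. On $[0,t_0]$, Lemma 6.1 bounds $\hat\Lambda-\Lambda$ and the relative error of $\bar Y$ by $C\eta$. Since $m^{-1}\le a_0'\le m$ and $a_0''$ is bounded, Theorem 4.2 follows. ∎

**Proof of Corollary 5.1.** Let $\alpha_h^+$ be the pseudo-estimator computed with $|K|$. Pointwise,
$$|\hat\alpha_h-\bar\alpha_h|\le\alpha_h^+\sup_{t\le t_0}|S(t)/\hat S(t)-1| .$$
We have $\mathbb E\alpha_h^+=|K_h|*(\alpha_01_{[0,t_0]})$, whose norm is at most $C$. Since $S\ge c$ on $[0,t_0]$, independence gives $\mathbb E\|\alpha_h^+-\mathbb E\alpha_h^+\|_2^2\le C/(nh)$. Summing over the grid gives $\max_h\|\alpha_h^+\|_2=O_{\mathbb P}(1)$, and Theorem 4.2 concludes. ∎

### 6.4 Proofs of Propositions 3.1 and 3.2

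**Proof of Proposition 3.1.** Boundedness follows from (7). In case (R), $Q(g,g)\le\|g\|^2$ is Bessel's inequality. In case (F), with $\mathbf g=(g(X_i))_i$,
$$\|g\|^2-Q(g,g)=\frac{\mathbb E[\mathbf g^T(I-H)\mathbf g]}{n-\operatorname{tr}H}\ge0 .$$
By (3), $\mathbb E[\psi_0(X_j)\mid Z_j]=-\beta_0^TZ_j$. This is affine in $Z_j$, and in case (F) the corresponding vector is fixed by $H$. In both cases, therefore,
$$(\Pi\psi_0)_i=-nw_i\log\theta_i .\tag{13}$$
Hence $Q(g,\psi_0)=-\sum_iw_i\mathbb E[g(X_i)\log\theta_i]=-\langle g,\varphi_0\rangle$. ∎

**Proof of Proposition 3.2.** Write $a,\psi,\varphi$ and $\tilde a,\tilde\psi,\tilde\varphi$ for the functions attached to $G$ and $\tilde G$.

*A covariance identity.* Given $\theta$ and $X>y$, the variable $\theta(a(X)-a(y))$ is standard exponential, by lack of memory. So
$$\mathbb E_G\big[\{\gamma+\log(\theta(a(X)-a(y)))\}1_{\{X>y\}}\big]=0 .$$
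Let $\ell(u)=-\log(1-e^{-u})$. Subtracting the last display from $\mathbb E_G[\xi1_{\{X>y\}}]$ gives
$$\mathbb E_G[\xi1_{\{X>y\}}]=\int_y^\infty\ell(\psi(x)-\psi(y))\,e^{-x}dx .$$
Let $g\in\mathbb L$ be continuous and increasing, and integrate against $dg(y)$. Fubini's theorem applies because $\mathbb E\xi=0$ and $\mathbb E|\xi(g(X)-g(1))|<\infty$. Since $\mathbb E_G[\xi\mid X]=(\psi+\varphi)(X)$, we obtain
$$\langle g,\psi+\varphi\rangle=\int_0^\infty e^{-x}\int_0^x\ell(\psi(x)-\psi(y))\,dg(y)\,dx .\tag{14}$$
This is a form of Stein's identity for the Gumbel law; see Arras and Houdré (2019) for infinitely divisible laws in general.

*Positivity.* Fix $x>0$. Define an increasing homeomorphism $\omega=\omega_x$ of $[0,\infty)$ by
$$\omega(\psi(x)-\psi(y))=\tilde\psi(x)-\tilde\psi(y),\qquad0<y\le x .$$
We have $\ell(u)=\int_u^\infty(v-u)\ell''(v)\,dv$, with $\ell''(v)=e^v/(e^v-1)^2\ge e^{-v}$. For $g=\tilde\psi$, the inner integral in (14) is therefore
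$$\int_0^\infty\ell\,d\omega=\int_0^\infty\ell''(v)\int_0^v\omega(u)\,du\,dv .$$
For $g=\psi$, the map $\omega$ is replaced by the identity. Exchanging $G$ and $\tilde G$ replaces $\omega$ by $\omega^{-1}$. Now
$$J=\langle\tilde\psi-\psi,\psi+\varphi\rangle+\langle\psi-\tilde\psi,\tilde\psi+\tilde\varphi\rangle,$$
so that
$$J=\int_0^\infty e^{-x}\int_0^\infty\ell''(v)W_x(v)\,dv\,dx,\qquad W_x(v)=\int_0^v\omega+\int_0^v\omega^{-1}-v^2 .$$
Young's identity $\int_0^v\omega+\int_0^{\omega(v)}\omega^{-1}=v\omega(v)$ gives
$$W_x(v)=\int_{\omega(v)}^v\big(\omega^{-1}(s)-v\big)\,ds\ge0,\tag{15}$$
with equality only if $\omega(v)=v$. Thus $J\ge0$.

If $J=0$, then $\omega_x$ is the identity for almost every $x$, so $\delta$ is constant. As $\langle\delta,1\rangle=0$, we get $a=\tilde a$. Then $G$ and $\tilde G$ have the same Laplace transform and are equal.

*The quantitative bound.* On $\mathcal G_\infty$, (8) gives $m^{-4}\le\omega'\le m^4$. By (15), $W_x(v)\ge(\omega(v)-v)^2/(2m^4)$. Substitute $v=\psi(x)-\psi(y)$. Then $|\omega(v)-v|=|\delta(x)-\delta(y)|$ and $e^{-v}|dv|=a'(y)\,dy/a(x)\ge dy/(m^2x)$. With $U(x)=x^{-1}\int_0^x\delta$, Jensen's inequality gives
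$$J\ge c\int_0^\infty\frac{e^{-x}}x\int_0^x(\delta(x)-\delta(y))^2\,dy\,dx\ge c\|\delta-U\|^2 .$$
The function $U$ is bounded. Integration by parts and the Cauchy–Schwarz inequality give the Hardy inequalities
$$\int_0^1(U-U(1))^2\le4\int_0^1x^2U'^2,\qquad\int_1^\infty(U-U(1))^2e^{-x}\le4\int_1^\infty U'^2e^{-x}.$$
Since $xU'=\delta-U$, they imply $\|U-U(1)\|\le C\|\delta-U\|$. Finally, $\delta$ is centered, so $\|\delta\|\le\|\delta-U(1)\|\le C\sqrt J$. ∎

### 6.5 Proofs of the lemmas

**Proof of Lemma 6.1.** For integers $0\le j\le b'$, let $I_j=\{t\le t_*:j\le\Lambda(t)\le j+1\}$. Symmetrization, followed by Doob's inequality given the $O_i$, yields
$$\mathbb E\sup_{I_j}|\bar Y-e^{-\Lambda}\pi|^2\le16\sum_iw_i^2\,\mathbb P(X_i\ge j)\le Ce^{-j}/n .$$
By Markov's inequality, the bound on $\bar Y$ fails on $I_j$ with probability at most $C/\lambda^2$. Where it holds, the number at risk $R=\sum_iY_i$ satisfies $R\ge c_0ne^{-\Lambda}\pi/2$.

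We use the martingale representation of the Kaplan–Meier estimator (Fleming and Harrington, 1991, Section 3.2). As long as $R(t)>0$,
$$\frac{\hat\pi(t)}{\pi(t)}-1=-\int_0^t\frac{\hat\pi(s-)}{\pi(s)}\frac{dM^C(s)}{R(s)},$$
where the censoring martingale $M^C$ has predictable variation $-\int R\,d\pi/\pi$. This does not require the $T_i$ to have a common law.

Stop the integral when first $\hat\pi/\pi>2$ or $R<c_0ne^{-\Lambda}\pi/2$. Its second moment at the end of $I_j$ is then at most $Ce^j/(n\pi_*)$. By Doob's inequality, the stopped process exceeds $\eta e^{\Lambda/2}$ in absolute value on $I_j$ with probability at most $C/\lambda^2$.

Let $\Omega$ be the complement of all these exceptional events. On $\Omega$ no stopping occurs before $t_*$, since $\eta e^{b'/2}\le1/4$. This proves the first bound. Taking logarithms gives $|\log(\hat\pi/\bar Y)-\Lambda|\le3\eta e^{\Lambda/2}$. The running supremum preserves this bound because $\Lambda$ is nondecreasing. ∎

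**Proof of Lemma 6.2.** Let $D_i=n^{-1}\sum_{j\ne i}\mathbb E[q_{ij}^2\mid Z_i]$. In case (R), $D_i\le2(1+Z_i^T\Sigma^{-1}Z_i)$, and in case (F), $D_i\le n/c_0^2$. If $b'\le1$, then $v$ is bounded. Otherwise $D_i\le Cn^2\varepsilon_n^2$ almost surely. In either case,
$$\frac1n\sum_i\mathbb E\,v(X_i)\le CB,\qquad\frac1n\sum_i\mathbb E[v(X_i)D_i]\le CBn^2\varepsilon_n^2 .\tag{16}$$
By Cauchy–Schwarz, also $n^{-1}\sum_i\mathbb E[v(X_i)\sqrt{D_i}]\le CBn\varepsilon_n$.

For a function $e$ vanishing beyond $b'$, let $e_i^*=\Delta_ie(X_i)/\pi(T_i)$. Given $(Z_i,T_i)$, this variable has mean $e(X_i)$ and second moment at most $e(X_i)^2/\pi_*$.

*Known $\Lambda$ and $\pi$.* The statistic $Q^*=n^{-2}\sum_{i\ne j}q_{ij}g_i^*f_j^*$ has mean $Q(g,f)$. Hoeffding's decomposition gives
$$\operatorname{Var}Q^*\le\frac Cn\big(\|g^*\Pi f\|_n^2+\|f^*\Pi g\|_n^2\big)+\frac C{n^4}\sum_{i\ne j}\mathbb E[q_{ij}^2g_i^{*2}f_j^{*2}]\le\frac{CBV^2\varepsilon_n^2}{\pi_*^2}.$$
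Here we used $g^2\le v$, $\|\Pi g\|_n^2\le CB$, (9), (16) and $n\varepsilon_n^2\ge1$.

*Effect of estimating $\Lambda$ and $\pi$.* On $\Omega$, we have $\hat\Lambda(t)\ge b$ for $t\ge t_*$, so events after $t_*$ contribute nothing. Lemma 6.1 then gives
$$|\hat g_i-g_i^*|\le C\eta v_i^*,\qquad|\hat f_i-f_i^*|\le C\eta u_i^* .$$
Write $(\Pi^*f)_i=n^{-1}\sum_{j\ne i}q_{ij}f_j^*$. Expanding the product shows that $|\hat Q(g,f)-Q^*|1_\Omega\le C(E_1+E_2+E_3)$, where
$$E_1=\frac\eta n\sum_iv_i^*|(\Pi^*f)_i|,\qquad E_2=\frac\eta n\sum_ju_j^*|(\Pi^*g)_j|,\qquad E_3=\frac{\eta^2}{n^2}\sum_{i\ne j}|q_{ij}|v_i^*u_j^* .$$

Given individual $i$, the variable $(\Pi^*f)_i$ has mean $(\Pi f)_i$ and variance at most $V^2D_i/(n\pi_*)$. Hence
$$\mathbb EE_1\le C\eta V\big(\sqrt B+B\sqrt{n/\pi_*}\,\varepsilon_n\big).$$
Given $Z_j$, the variables $u_j^*$ and $(\Pi^*g)_j$ are independent. Hence $\mathbb EE_2\le\eta V\|\Pi^*g\|_n$, where
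$$\|\Pi^*g\|_n^2\le\|\Pi g\|_n^2+n^{-3}\sum_{i\ne j}\mathbb E[q_{ij}^2g_i^{*2}]\le CBn\varepsilon_n^2/\pi_* .$$
Finally, the Cauchy–Schwarz inequality given individual $i$ yields
$$\mathbb EE_3\le\eta^2\|\bar u\|_n\,\frac1n\sum_i\mathbb E[v(X_i)\sqrt{D_i}]\le C\eta^2VBn\varepsilon_n .$$
As $\eta=\lambda/(\pi_*\sqrt n)$, each of the three expectations is at most $C\lambda^2BV\varepsilon_n/\pi_*^2$. ∎

**Proof of Lemma 6.3.** Fix $x\ge0$, and let $G_x$ be the probability proportional to $e^{-\theta a_G(x)}G(d\theta)$. The function $z\mapsto-\log\int e^{-z\theta}dG_x$ is holomorphic and bounded by $2$ for $|z|\le1/(2m)$. It vanishes at $0$, where its derivative is at least $1/m$. It therefore has a bounded holomorphic inverse on a disc whose radius depends only on $m$.

This inverse is $\zeta\mapsto a_G(x+\zeta)-a_G(x)$. Cauchy's estimates give $|a_G^{(j)}|\le C^jj!$ for $j\ge1$.

Consequently, $a_G(x)/x=\int_0^1a_G'(sx)\,ds$ has $j$th derivative at most $C^{j+1}j!$ in absolute value, and it takes values in $[1/m,m]$. Its logarithm thus extends to a bounded holomorphic function on a disc of fixed radius around each $x\geq0$. Hence $|\delta^{(j)}|\le C_1^{j+1}j!$ for all $j\ge0$, for some $C_1\geq1$.

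Let $c_k=\langle\delta,L_k\rangle$ and $k\ge j$. Rodrigues' formula and $j$ integrations by parts give
$$\int_0^\infty\delta^{(j)}L_k^{(j)}x^je^{-x}dx=\frac{k!}{(k-j)!}\,c_k,\qquad\int_0^\infty(L_k^{(j)})^2x^je^{-x}dx=\frac{k!}{(k-j)!},$$
where superscripts denote derivatives. By Cauchy–Schwarz, for $k\ge2j$,
$$c_k^2\le(2/k)^jC_1^{2j+2}(j!)^3 .$$
Take $j=\lceil b\rceil$ and $k_0=\lceil2eC_1^2j^3\rceil$. For $k>k_0$, the last display gives $k^3|c_k|\le C_1k_0^3e^{-j/2}$. For $k\le k_0$, we have $k^3|c_k|\le k_0^3\|\delta\|$. This proves the bound on $\|\delta\|_*$.

The pointwise bound follows by summing the Laguerre series, since $c_0=\langle\delta,1\rangle$ vanishes and $|L_k|+|L_k'|\le(1+k)e^{x/2}$. ∎

### 6.6 Proofs of the lower bounds

Both proofs use Le Cam's argument. Suppose that two priors each fix the value of the target, that the two values are at distance $2r$, and that the two laws of the data are at total variation distance $t$. Then every estimator errs by at least $r$ with probability at least $(1-t)/2$, in some model.

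**Proof of Theorem 4.3.** We use the second-moment method of signal detection (Ingster, Tsybakov and Verzelen, 2010). Let $v^2=c_1\min(1,\sqrt p/n)$ with $c_1$ small, and put $p_\pm(t)=e^{\pm v}\exp(-te^{\pm v})$.

Under the first hypothesis, $A_0(t)=t$ and $\beta_0=v\sigma/\sqrt p$, with $\sigma$ uniform on $\{-1,1\}^p$. Under the second, $\beta_0=0$ and $T$ has density $(p_++p_-)/2$, so that
$$A_0(t)=t\cosh v-\log\cosh(t\sinh v)=t+\tfrac12v^2(t-t^2)+O(v^4).$$
This expansion holds on $[0,1]$ together with any fixed number of derivatives. Both baselines therefore lie in the Hölder ball, and they are separated by $cv^2$ in each of the three stated senses.

For $Z=\pm\sqrt p\,e_j$, the likelihood ratio of one observation is $1\pm\sigma_jr(T)$, where $r(t)=\tanh(v-t\sinh v)$. Under the second hypothesis, $\mu=\mathbb E\,r(T)^2\le\min(1,Cv^2)$. With $\sigma'$ an independent copy of $\sigma$, the second moment of the likelihood ratio of the mixture is
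$$\mathbb E\big(1+\mu\,\sigma^T\sigma'/p\big)^n\le\exp\big(n^2\mu^2/(2p)\big)\le2$$
if $c_1$ is small. The total variation distance is then at most $1/2$. ∎

**Proof of Theorem 4.4.** We match low-order moments, in the spirit of the bounds for unknown covariance in Verzelen and Gassiat (2018) and Kong and Valiant (2018). Here the matching is achieved by the censoring.

*Two models with the same low-order marginals.* Choose an integer $k$ with $(k+1)\kappa>1$. Let $s$ be the average of $2k+1$ independent random signs, so that $s$ takes $2k+2$ values. By Rolle's theorem, a nontrivial combination of the functions $s^j$ and $s^je^s$, $0\le j\le k$, has at most $2k+1$ real zeros. These functions are therefore linearly independent on the values of $s$. Hence there is a function $\phi$ with
$$\mathbb E[\phi(s)s^j]=0,\qquad\mathbb E[\phi(s)s^je^s]=\mathbb E[s^je^s],\qquad0\le j\le k.\tag{17}$$

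For $\zeta\in\{0,\zeta_1\}$, take the risk score $s$, the baseline $\alpha_\zeta(t)=1/(1+\zeta t)$, and the conditional at-risk probability
$$y_\zeta(t,s)=e^{-4t}\big(1+\zeta t\phi(s)\big).$$
The corresponding censoring hazard is $-\partial_t\log y_\zeta-\alpha_\zeta e^s$. It lies in $[1,5]$ if $\zeta_1>0$ is small. The two baselines have different values of $R_0$.

Given $s$, the outcome $(O,\Delta)$ has event density $\alpha_\zeta e^sy_\zeta$, censoring density $-\partial_ty_\zeta-\alpha_\zeta e^sy_\zeta$, and mass $y_\zeta(1,s)$ at $\tau$. All three are bounded above and below by positive constants. By (17), their expectations against any polynomial in $s$ of degree at most $k$ do not depend on $\zeta$.

The conditional expectation given $s$ of a product of $j$ distinct signs is a polynomial in $s$ of degree $j$. Therefore the joint law of the outcome and any $k$ of the signs does not depend on $\zeta$.

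*The design.* Form $n$ blocks of $D=\lfloor p/n\rfloor$ coordinates. To draw $Z$, select a block uniformly, fill it with independent signs multiplied by $\sqrt n$, and set the other blocks to zero. Fill the leftover coordinates with independent signs. This law has the stated properties.

Independently for each block, draw a uniform subset $\mathcal S$ of $2k+1$ coordinates. Let $\beta_0$ equal $1/((2k+1)\sqrt n)$ on these subsets and zero elsewhere. Then $\beta_0^TZ$ is an average $s$ as above, and we generate the outcomes from model $\zeta$. This defines two priors.

*The distance between the mixtures.* Given the block labels of the individuals, the blocks are independent. Consider a block containing $N$ individuals. Let $d_{\mathcal S}$ be the difference between the densities of its data under the two models, given $\mathcal S$, with the uniform law as reference measure for the signs. Both densities lie in $[c^N,C^N]$.

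The function $d_{\mathcal S}$ depends only on the outcomes and on the coordinates in $\mathcal S$. By the matching property, it vanishes when averaged over all but at most $k$ of these coordinates. Thus $\int d_{\mathcal S}d_{\mathcal S'}=0$ whenever $|\mathcal S\cap\mathcal S'|\le k$. With $\mathcal S'$ an independent copy of $\mathcal S$, the squared Hellinger distance between the two mixtures for this block is at most
$$c^{-N}\,\mathbb E\int d_{\mathcal S}d_{\mathcal S'}\le C^N\,\mathbb P(|\mathcal S\cap\mathcal S'|>k)\le C^{N+1}D^{-k-1}.$$
Here $N$ is binomial with parameters $n$ and $1/n$, so $\mathbb E\,C^N\le e^C$. Summing over the blocks and averaging over the labels bounds the total squared Hellinger distance by $CnD^{-k-1}$. This tends to zero by the choice of $k$. ∎
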